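# An Almost Greedy Rule Classifies Binary Co-monotone Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Li introduced co-monotone sets to unify tractable cases of fixed-rank convex maximization, with matroids and permutation-invariant sets as the main examples. We determine all binary co-monotone sets. After a normalization, they are in bijection with the mappings of permutations that obey one local rule. This is the rule obeyed by the greedy algorithm on a flag matroid, except that an element whose priority is raised may lose one position. Consequently, the permutation mapping that the general framework assumes as an oracle can be evaluated with $\binom n2$ membership queries, given one maximal chain of feasible sets. This is optimal up to a constant factor. We also show that co-monotonicity of an explicitly listed set is decidable in polynomial time for binary sets and is coNP-complete for integer sets.

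## 1 Introduction

This paper concerns binary convex maximization,

$$\max\ f(Ax)\quad\text{s.t. } x\in\mathcal X\subseteq\{0,1\}^n, \tag{1}$$

where $A\in\mathbb R^{r\times n}$, the function $f$ is convex, $r$ is fixed, and $\mathcal X\ne\emptyset$. For a permutation $\pi\in\Pi_n$, let $\mathcal Z(\pi)=\{v\in\mathbb R^n: v_{\pi(1)}\ge\dots\ge v_{\pi(n)}\}$.

**Definition 1 ([10]).** A finite set $\mathcal X\subseteq\mathbb R^n$ is *co-monotone* under $\mathcal M:\Pi_n\to\Pi_n$ if, for all $\pi$ and $v\in\mathcal Z(\pi)$, some maximizer of $v^\top x$ over $\mathcal X$ lies in $\mathcal Z(\mathcal M(\pi))$.

Han, Li and Li [10] solve (1) in polynomial time when $\mathcal X$ is co-monotone and $\mathcal M$ can be evaluated efficiently. Their definition puts no visible restriction on $\mathcal M$. In their examples, it is either the identity or the output of a greedy algorithm. We ask *which binary sets are co-monotone, and whether their mappings must come from a greedy rule*.

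### 1.1 Almost greedy mappings

We view permutations as lists. If $j$ immediately follows $i$ in $\pi$, then *promoting $j$ over $i$* interchanges these two entries.

**Definition 2.** A mapping $\mathcal M:\Pi_n\to\Pi_n$ is *almost greedy* if, whenever $\pi'$ arises from $\pi$ by promoting $j$ over $i$, one of the following holds:

(a) $\mathcal M(\pi')=\mathcal M(\pi)$; or

(b) $\mathcal M(\pi')$ arises from $\mathcal M(\pi)$ by exchanging $i$ and $j$, and the exchange moves $j$ either forward or exactly one position backward.

Our main theorem is a bijection between these mappings and the binary co-monotone sets that contain the zero and all-ones vectors. This normalization loses no generality (Remark 2). Example 1 shows that greedy mappings alone do not suffice.

### 1.2 Literature review

*Greedy structures.* Gale [7] and Edmonds [5] characterized matroids by the greedy algorithm. Gelfand and Serganova [9] extended this viewpoint to flag and Coxeter matroids; see also [3, 14], and [1] for flag matroids as set systems. Without the backward move, Definition 2 describes the greedy mappings of complete flag matroids. These are the type A *matroid maps* of [2, 3], our closest precedent. Their polytopes are base polytopes whose vertices are permutation vectors [3, 6].

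*Convex maximization.* Onn [11] solved (1) over matroids. Onn and Rothblum [12] treated families with a membership oracle and a polynomial list of edge directions. Binary co-monotone sets can have exponentially many edge directions: take the empty set and all sets of size $\lfloor n/2\rfloor$. Han, Li and Li [10] characterize the compact sets that are co-monotone under the identity, and reduce surjective mappings to that case.

These results leave open both the structure of a general binary co-monotone set and the computation of its mapping.

### 1.3 Contributions and outline

(i) Section 2 gives a criterion for binary co-monotonicity that involves no cost vectors. When no two feasible vectors differ in exactly one coordinate, the co-monotone sets turn out to be precisely the flag matroids.

(ii) Section 3 proves the bijection and encodes almost greedy mappings by submodular functions.

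(iii) Section 4 solves (1) without an oracle for $\mathcal M$ and determines the complexity of recognizing co-monotonicity.

### 1.4 Notations and definitions

We identify binary vectors with subsets of $[n]$ and call the sets in $\mathcal X$ its *members*. We write $S+j$ and $S-i$ for adding and removing an element, $\mathbf 1_S$ for the incidence vector, and $v(S)=v^\top\mathbf 1_S$. The *prefixes* of $\sigma\in\Pi_n$ are the sets $\{\sigma(1),\dots,\sigma(k)\}$ for $0\le k\le n$. They are the binary points of $\mathcal Z(\sigma)$.

Given $\pi$, we write $i\succ j$, and say that $i$ is *above* $j$, if $i$ precedes $j$. We write $U\succ D$ if every element of $U$ is above every element of $D$. Maxima and minima of sets refer to $\succ$. The notation $(P,Q,\dots)$ denotes a permutation that lists $P$, then $Q$, and so on.

A *minor* is a nonempty family $\mathcal X[I,J]=\{S\setminus I:S\in\mathcal X,\ I\subseteq S\subseteq J\}$ on the ground set $J\setminus I$. It is *proper* if $J\setminus I\neq[n]$. Members and permutations keep their names when restricted to a minor. *Duality* complements all members, reverses all permutations, and negates all cost vectors.

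A family is a *flag matroid* if its members of each occurring cardinality are the bases of a matroid and, for every $\pi$, the greedy bases of these matroids form a chain [3]. It is *complete* if all cardinalities occur. Its *greedy mapping* then sends $\pi$ to the permutation whose prefixes are these bases.

## 2 Stable members

In this section, we reduce co-monotonicity to a combinatorial condition. A member is *exposed* at $\pi$ if it is optimal for some $v\in\operatorname{int}\mathcal Z(\pi)$.

**Lemma 1.** *The following hold:*

*(i) Every $v\in\mathcal Z(\pi)$ has an optimal member that is exposed at $\pi$.*

*(ii) $\mathcal X$ is co-monotone under $\mathcal M$ if and only if, for every $\pi$, all members exposed at $\pi$ are prefixes of $\mathcal M(\pi)$.*

*(iii) A member exposed in $\mathcal X[I,J]$ at $\rho$ is exposed in $\mathcal X$ at $(I,\rho,[n]\setminus J)$. Hence minors of co-monotone sets are co-monotone.*

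*Proof.* For (i), approximate $v$ by interior vectors and use finiteness. This also gives sufficiency in (ii). For necessity, a member $S$ that is optimal for $v$ is uniquely optimal for $v+\varepsilon(\mathbf 1_S-\mathbf 1_{[n]\setminus S})$. For (iii), extend the cost vector by very large entries on $I$ and very negative entries outside $J$. □

**Definition 3.** Fix $\pi$ and $S\in\mathcal X$. An *inversion* of $S$ is a pair $a\in S$, $c\notin S$ with $c\succ a$.

(a) An *improving swap* is an inversion with $S-a+c\in\mathcal X$.

(b) An *improving split* is a pair $(D,U)$ of nonempty sets $D\subseteq S$ and $U\subseteq[n]\setminus S$ such that $U\succ D$, $S\setminus D\in\mathcal X$, and $S\cup U\in\mathcal X$.

The member $S$ is *stable* at $\pi$ if it has neither.

*Remark 1.* Stability is preserved by duality, by passing to a minor containing $S$, and by any change of $\pi$ that creates no new inversion of $S$. Exposed members are stable. Indeed, an improving swap increases $v(S)$, and an improving split of an optimal member would give $v(D)\ge0\ge v(U)$, contrary to $U\succ D$. We use these facts freely.

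### 2.1 The chain criterion

We say that $\mathcal X$ satisfies the *chain condition* if, for every $\pi$, its stable members form a chain under inclusion.

**Lemma 2.** *Suppose that $\mathcal X$ violates the chain condition and that all its proper minors satisfy it. Then there are a permutation $\pi$, with first element $t$ and last element $b$, and two complementary nonempty members with the following property. Each is optimal for a vector in $\operatorname{int}\mathcal Z(\pi)$ that has no zero entry and is positive exactly on one of $\emptyset$, $\{t\}$, $[n]-b$, $[n]$.*

*Proof.* Two members that are not complementary lie in a common proper minor. If both are stable at the same permutation, they are therefore comparable. Hence there are complementary nonempty members $S,T$ that are stable at a common permutation. Call every such permutation *critical*. We have:

(a) Whenever $T$ is stable, every stable member other than $S$ is comparable with $T$.

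(b) At a critical permutation, every stable member is one of $\emptyset,S,T,[n]$.

Moreover $n\ge3$, since otherwise one of $S,T$ would have an improving swap.

Consider a critical permutation $\pi$ with first element $t$ and last element $b$, and name the sets so that $b\in T$. Let $u\in\operatorname{int}\mathcal Z(\pi)$ be positive except for a very negative entry $u_b$. An optimal member is nonempty and avoids $b$. By (b),

$$S\text{ is optimal for every such }u. \tag{2}$$

If also $t\in T$, let $w\in\operatorname{int}\mathcal Z(\pi)$ be negative except for a very large entry $w_t$. An optimal member contains $t$ and is not $[n]$, so it is $T$, and we are done.

We may thus assume that no critical permutation has both ends in $S$ or both ends in $T$. So $t\in S$, and by duality we may assume $|T|\ge2$. Replace $\pi$ by $(t,\,T-b,\,S-t,\,b)$. This creates no inversion of $T$, so $T$ remains stable. Taking $v_t$ very large and $v_b$ very negative exposes a member that contains $t$ and avoids $b$. By (a), that member is $S$. Hence the new $\pi$ is critical, and (2) holds for it.

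Let $j\in T-b$ be the second element of $\pi$, and obtain $\pi'$ by promoting $j$ over $t$. Both ends of $\pi'$ lie in $T$, and $T$ is stable at $\pi'$. Thus $S$ is not stable at $\pi'$. Its only new inversion is $(t,j)$. An improving split would have $U=\{j\}$, and $S+j\in\mathcal X$ contradicts (2). Therefore $R=S-t+j\in\mathcal X$.

In (2), let $u_j$ increase to $u_t$. In the limit $S$ is optimal, and so is $R$. Increasing $u_j$ further keeps $R$ optimal, so $R$ is exposed at $\pi'$. Since $b\notin R$, (a) gives $R\subseteq T$. Hence $S=\{t\}$ and $R=\{j\}$.

Now $[n]\notin\mathcal X$, because otherwise $(T-j,\{t\})$ would be an improving split of $T$ at $\pi$. By (b), $T$ is optimal for the vectors of $\operatorname{int}\mathcal Z(\pi)$ close to $\mathbf 1_{[n]}$. Together with (2), this proves the lemma. □

**Theorem 1.** *A binary set is co-monotone if and only if it satisfies the chain condition.*

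*Proof.* Sufficiency follows from Lemma 1(ii), since exposed members are stable. If the chain condition fails, apply Lemma 2 to a smallest minor in which it fails. That minor has two incomparable members exposed at one permutation, so $\mathcal X$ is not co-monotone by Lemma 1. □

### 2.2 Relation to flag matroids

Every flag matroid is co-monotone, because some greedy basis is always optimal. The converse holds under a simple hypothesis, which is met whenever all cardinalities have the same parity.

**Corollary 1.** *Suppose that no two vectors of $\mathcal X$ differ in exactly one coordinate. Then $\mathcal X$ is co-monotone if and only if it is a flag matroid.*

*Proof.* Let $\mathcal X$ be co-monotone. Repeat the proofs of Lemma 2 and Theorem 1, reading "stable" as "having no improving swap". The absence of improving splits was needed only to obtain $[n]\notin\mathcal X$ when $T=[n]-t$. This now follows from the hypothesis, which minors inherit.

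Thus the members without improving swaps at $\pi$ form a chain. They include every member that is optimal within its cardinality for some $v\in\operatorname{int}\mathcal Z(\pi)$. These optimal members are therefore nested and depend only on $\pi$. By Gale's theorem [7], an equicardinal family that has, for every $\pi$, a member optimal throughout $\mathcal Z(\pi)$ consists of the bases of a matroid. □

*Example 1.* Let $\mathcal X=\{\emptyset,1,2,3,4,123,1234\}$. The only singleton that can be stable is the first element of $\pi$. When that element is $4$, the member $123$ has the improving split $(123,4)$. Hence $\mathcal X$ is co-monotone.

However, it is not co-monotone under the greedy mapping of any complete flag matroid, and in particular not under the identity. Suppose it were. The vector $v=(4,3,-1,-2)$, indexed in the order $(1,2,4,3)$, exposes $123$ at that permutation. So $124$ is not a basis, and by symmetry $123$ is the only basis of size three. But $\{4\}$ is exposed when $4$ comes first, so the greedy bases are not nested.

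## 3 Classification

This section proves the bijection. We first normalize.

*Remark 2.* Take two new elements $\alpha,\omega$ and put

$$\mathcal X^+=\{S+\alpha:S\in\mathcal X\}\cup\{\emptyset,\ [n]+\alpha+\omega\}.$$

Then $\mathcal X$ is a minor of $\mathcal X^+$. If $S+\alpha$ is exposed in $\mathcal X^+$, then $S$ is exposed in $\mathcal X$ at the restricted permutation. Thus $\mathcal X$ is co-monotone exactly when $\mathcal X^+$ is.

Call a family *normalized* if it contains the empty set and its ground set. For a normalized co-monotone $\mathcal X$, the members stable at $\pi$ form a chain $\emptyset=S_0\subset\dots\subset S_m=[n]$. Define the *canonical mapping* $\mathcal M_{\mathcal X}$ by letting $\mathcal M_{\mathcal X}(\pi)$ list the *blocks* $S_1\setminus S_0,\dots,S_m\setminus S_{m-1}$ in turn, each in the **reverse** of its order in $\pi$. By Lemma 1, $\mathcal X$ is co-monotone under $\mathcal M_{\mathcal X}$.

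### 3.1 Two exchange lemmas

Throughout this subsection, $\mathcal X$ is normalized and co-monotone. All its minors satisfy the chain condition.

**Lemma 3.** *Let $\pi'$ arise from $\pi$ by promoting $j$ over $i$. Let $S$ be stable at $\pi$, with $i\in S$ and $j\notin S$. If $S'=S-i+j\in\mathcal X$, then $S'$ is stable at $\pi'$.*

*Proof.* Lemma 1(i) and Theorem 1 give the following fact:

$(*)$ In every minor containing $S$, each $v\in\mathcal Z(\pi)$ has an optimal member comparable with $S$.

**Part I.** Suppose that $R=S'-a+c$ results from an improving swap at $\pi'$. If $a=j$ or $c=i$, then $R$ results from an improving swap of $S$ at $\pi$, which is impossible. Otherwise, pass to the minor on $\{a,c,i,j\}$ in which $S=\{a,i\}$ and $R=\{c,j\}$. Since $i,j$ are adjacent and $c\succ a$, either $c$ is first or $a$ is last.

In the first case, take $v_c=2$ and all other entries $-1$. In the second, take $v_a=-2$ and all other entries $1$. Then $R$ is strictly better than every set comparable with $S$, contradicting $(*)$.

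**Part II.** Suppose that $(D,U)$ is an improving split of $S'$ at $\pi'$. If some element of $D$ is above $i$ at $\pi'$, then $U$ is above both $i$ and $j$. Hence $\{i,j\}\succ D$ or $U\succ\{i,j\}$. By duality, assume the former.

Put $W=U\cup\{i,j\}$, so that $W\succ D$ at $\pi$. Pass to the minor on $W\cup D$ that contains $S$. It has the members $S=D+i$, $\{j\}$, and $(D\cup U)+j$.

For $v=\mathbf 1_W$, the last of these is better than every subset of $S$. By $(*)$, some $S\cup U'$ with $\emptyset\neq U'\subseteq W-i$ is a member. For $v=\mathbf 1_W-|W|\mathbf 1_D$, the optimal value is positive, and the only set of positive value comparable with $S$ is $\{i\}=S\setminus D$. So this set is also a member. Then $(D,U')$ is an improving split of $S$ at $\pi$, a contradiction. □

**Lemma 4.** *Let $S$ be stable at $\pi$, and let $S^-\subset S\subset S^+$ be its neighbors in the chain of stable members, where they exist.*

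*(i) If $S\setminus D\in\mathcal X$ and $\emptyset\ne D\subseteq S$, then $\max(S\setminus S^-)\preceq\max D$.*

*(ii) If $S\cup U\in\mathcal X$ and $\emptyset\ne U\subseteq[n]\setminus S$, then $\min(S^+\setminus S)\succeq\min U$.*

*Proof.* By duality, it suffices to prove (i). Let $d=\max D$ and $L=\{k\in S:k\preceq d\}$. Among the members between $S\setminus L$ and $S$, let $R$ be optimal for a negative vector in $\operatorname{int}\mathcal Z(\pi)$. Then $G=S\setminus R$ is a nonempty subset of $L$. The choice of $R$ gives:

(a) If $R\setminus D'\in\mathcal X$ and $\emptyset\neq D'\subseteq R$, then $\max D'\succ d$.

(b) No improving swap of $R$ adds an element of $G$.

It suffices to show that $R$ is stable, for then $S\setminus S^-\subseteq G\subseteq L$.

Suppose that $R$ has an improving split $(D',U)$. By (a), $U\succ d$, so $U\cap S=\emptyset$ and $U\succ G$. In $\mathcal X[R,S\cup U]$, the member $U$ has no inversion and is stable. So is $G$, the image of $S$. This violates the chain condition.

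Suppose that $R-a+c$ results from an improving swap. By (b), $c\notin S$. Consider the member $\{c\}$ of $\mathcal X[R-a,S+c]$. An improving swap of $\{c\}$ would contradict (b). An improving split would require $R-a\in\mathcal X$. Then $c\succ a\succ d$ by (a), so $c$ is first in this minor and no such split exists. Thus $\{c\}$ is stable and incomparable with $G+a$, the image of $S$. This again violates the chain condition. □

### 3.2 The bijection

**Definition 4.** Given a mapping $\mathcal M$, let $\sigma=\mathcal M(\pi)$. The prefix of $\sigma$ of size $k$ is a *peak* at $\pi$ if $k\in\{0,n\}$ or if $\sigma(k)$ is above $\sigma(k+1)$ in $\pi$.

**Theorem 2.** *The assignment $\mathcal X\mapsto\mathcal M_{\mathcal X}$ is a bijection from the normalized co-monotone subsets of $\{0,1\}^n$ to the almost greedy mappings on $\Pi_n$. Its inverse sends a mapping to the family of all its peaks.*

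*Proof.* We treat injectivity, the local rule, and surjectivity in turn.

**Part I.** A prefix of $\mathcal M_{\mathcal X}(\pi)$ that ends strictly inside a block is not a peak. A stable member $S\neq\emptyset,[n]$ satisfies

$$\max(S\setminus S^-)\succ\min(S^+\setminus S), \tag{3}$$

because these two blocks do not form an improving split. Thus the peaks at $\pi$ are exactly the stable members. Every member is stable at a permutation of which it is a prefix. Hence $\mathcal X$ is the family of all peaks of $\mathcal M_{\mathcal X}$.

**Part II.** Let $\pi'$ arise from $\pi$ by promoting $j$ over $i$, and let $\tau$ transpose $i$ and $j$. Let $\mathcal C,\mathcal C'$ be the chains of stable members at $\pi,\pi'$, and let $\sigma,\sigma'$ be the canonical permutations.

The two chains agree on sets that contain both or neither of $i,j$. Let $I$ be their largest set containing neither, and $J$ their smallest set containing both. Let $\mathcal D,\mathcal D'$ be their parts strictly between $I$ and $J$. Each set in these parts contains exactly one of $i,j$. Let $L$ consist of the elements of $J\setminus I$ below both $i$ and $j$.

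Call $S\in\mathcal D$ *fragile* if it has an improving split $(D,U)$ at $\pi'$. In that case $\max D=i$ and $\min U=j$. Lemma 4 and (3) give, at $\pi$,

$$i\succeq\max(S\setminus S^-)\succ\min(S^+\setminus S)\succeq j.$$

Since $i,j$ are adjacent, both outer relations are equalities. Hence $\mathcal D=\{S\}$ and $S=(I\cup L)+i$. Symmetrically, a set of $\mathcal D'$ is fragile if it has an improving split at $\pi$, and then $\mathcal D'=\{(I\cup L)+j\}$.

A set $S\in\mathcal D\setminus\mathcal D'$ that is not fragile has the improving swap $(i,j)$ at $\pi'$. So $i\in S$, and $\tau S\in\mathcal D'$ by Lemma 3. The symmetric statement holds for $\mathcal D'\setminus\mathcal D$. There are now three cases.

*Case 1: some set is fragile.* By symmetry, let it be $S=(I\cup L)+i$, so that $\mathcal D=\{S\}$ and $S\notin\mathcal D'$. Any set of $\mathcal D'$, fragile or not, then equals $\tau S$. If $\mathcal D'=\emptyset$, both $\sigma$ and $\sigma'$ list $J\setminus I$ as $L$, then $i$, then $j$, then the remaining elements. So $\sigma'=\sigma$. Otherwise $\mathcal C'=\tau\mathcal C$.

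*Case 2: $\mathcal D=\mathcal D'$.* If these parts are nonempty, then $i,j$ lie in different blocks and $\sigma'=\sigma$. Otherwise $\mathcal C'=\tau\mathcal C$.

*Case 3: no set is fragile and $\mathcal D\ne\mathcal D'$.* Then some set of $\mathcal D$ contains $i$ and some set of $\mathcal D'$ contains $j$. Since both are chains, all sets of $\mathcal D$ contain $i$ and all sets of $\mathcal D'$ contain $j$. Thus $\mathcal D\cap\mathcal D'=\emptyset$, and $\mathcal C'=\tau\mathcal C$.

Whenever $\mathcal C'=\tau\mathcal C$, we have $\sigma'=\tau\sigma$, because $\pi'=\tau\pi$. If $\mathcal D\neq\emptyset$, its sets contain $i$, so $j$ moves forward. If $\mathcal D=\emptyset$, then $j$ immediately precedes $i$ in $\sigma$ and moves back one position. Hence $\mathcal M_{\mathcal X}$ is almost greedy.

**Part III.** Let $\mathcal M$ be almost greedy, and let $\mathcal X$ be the family of its peaks. For a promotion of $j$ over $i$, write $\sigma=\mathcal M(\pi)$ and $\sigma'=\mathcal M(\pi')$. If $\sigma'=\tau\sigma$, then $\tau$ carries the peaks at $\pi$ to the peaks at $\pi'$.

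**Claim 1.** *A peak $S$ at $\pi$ remains a peak at $\pi'$ unless $i\in S$ and $j\notin S$. If $j\in S$ and $i\notin S$, then $\sigma'=\sigma$.*

*Proof.* The claim is immediate if $S$ contains both or neither of $i,j$. Let $j\in S$ and $i\notin S$. Then $j$ precedes $i$ in $\sigma$. It does not do so immediately, because $S$ is a peak and $i\succ j$. An exchange would move $j$ back at least two positions. Hence $\sigma'=\sigma$, and the comparison that makes $S$ a peak is unchanged. ⋄

A shortest sequence of promotions from $\pi$ to $\rho$ reverses only the pairs on which they disagree. By Claim 1, a peak at $\pi$ is therefore a peak at every $\rho$ at which it has no new inversion. In particular, every member is a peak at each permutation of which it is a prefix.

*Peaks are stable.* Let $S$ be a peak at $\pi$. Given an improving swap $(a,c)$, take $\rho=(S-a,c,a,\dots)$. Then $S$ and $S-a+c$ are both peaks at $\rho$, although they have equal size.

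Given an improving split $(D,U)$, take $\rho=(S\setminus D,U,D,\dots)$. Then $S\setminus D$, $S$, and $S\cup U$ are all peaks at $\rho$. So the prefix $S$ of $\mathcal M(\rho)$ ends with an element of $D$ and is followed by an element of $U$. Since $U\succ D$, it is not a peak. Both cases are contradictory.

*Stable members are peaks.* Let $S$ be stable at $\pi$. Follow a shortest sequence of promotions to $\pi$ from a permutation with prefix $S$. The inversions of $S$ only increase, so $S$ is stable throughout. Initially it is a peak.

Suppose that it ceases to be a peak when $j$ is promoted over $i$. By Claim 1, $i\in S$ and $j\notin S$. If an exchange occurs, then $S-i+j$ is a peak, which gives an improving swap of $S$. Otherwise $S$ is still a prefix of the image, and it lies strictly between consecutive peaks $I\subset J$. The image lists $J\setminus I$ from lowest to highest, so $(S\setminus I,J\setminus S)$ is an improving split. Either outcome contradicts stability.

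The stable members at each $\pi$ are thus the peaks, and they form a chain. By Theorem 1, $\mathcal X$ is co-monotone. Between consecutive peaks, $\mathcal M(\pi)$ reverses $\pi$, so $\mathcal M=\mathcal M_{\mathcal X}$. □

The local rule has a polyhedral form. Let $p(\sigma)$ be the vector with $p(\sigma)_{\sigma(k)}=n+1-k$. The *greedy vector* of a set function $g$ at $\pi$ assigns to each element $k$ the value $g(P+k)-g(P)$, where $P$ is the set of elements above $k$ [4].

**Corollary 2.** *A mapping $\mathcal M$ is almost greedy if and only if some submodular function has greedy vector $p(\pi)+p(\mathcal M(\pi))$ at every $\pi$.*

*Proof.* Put $y^\pi=p(\pi)+p(\mathcal M(\pi))$. A promotion of $j$ over $i$ changes $p(\pi)$ by $e_j-e_i$, where $e_k$ is a unit vector. So Definition 2 says exactly that $y^{\pi'}-y^\pi=\theta(e_j-e_i)$ for some $\theta\ge0$.

The rest is the standard description of generalized permutohedra [13]. Under this condition, $g(P)=y^\pi(P)$ is the same for all $\pi$ with prefix $P$, and $g$ has greedy vectors $y^\pi$. For any set function, the greedy vector changes by $\theta(e_j-e_i)$ with

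$$\theta=g(P+i)+g(P+j)-g(P)-g(P+i+j),$$

where $P$ is the set above both $i$ and $j$. Nonnegativity of all these numbers is submodularity. □

For the greedy mapping of a complete flag matroid, $p(\mathcal M(\pi))$ is already the greedy vector of the sum of the rank functions. General binary co-monotone sets need only the correction term $p(\pi)$.

## 4 Algorithmic consequences

### 4.1 Optimization from membership queries

The local rule leaves at most two possibilities at each promotion. We show that one membership query decides between them.

**Lemma 5.** *Let $\mathcal X$ be normalized and co-monotone, and let $I\subset J$ be consecutive stable members at $\pi$. If $a,b\in J\setminus I$ and $a\succ b$, then no member between $I$ and $J$ contains $a$ and avoids $b$.*

*Proof.* Promote elements of $I$ over elements outside $I$, and then do the same for $J$. By Claim 1, the canonical permutation is unchanged, and $I,J$ remain consecutive peaks. We may therefore assume that both are prefixes of $\pi$. All inversions of a member between them then lie within $J\setminus I$.

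Among the pairs $a\succ b$ that violate the lemma, choose one at maximum distance in $\pi$. Let $R$ be a member that is stable in the minor $\mathcal X[I+a,J-b]$. It is not stable in $\mathcal X$, so it has an improving swap or split that removes $a$ or adds $b$.

In the first case, we obtain a member between $I$ and $J$ that contains an element above $a$ and avoids $b$. In the second, we obtain one that contains $a$ and avoids an element of $J\setminus I$ below $b$. In each case the new pair lies in $J\setminus I$ and is farther apart, a contradiction. □

**Theorem 3.** *Let a binary co-monotone set $\mathcal X$ be given by a membership oracle and one inclusion-maximal chain of members.*

*(i) For any $\pi$, a chain of members that contains an optimum for every $v\in\mathcal Z(\pi)$ can be computed with at most $\binom n2$ queries and $\mathcal O(n^3)$ further operations. In particular, linear optimization and evaluation of a valid mapping $\mathcal M$ are possible within these bounds.*

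*(ii) For fixed $r$, problem (1) is solvable in oracle-polynomial time, with $\mathcal O(n^{2r})$ membership queries and $\mathcal O(n^{2r-1})$ evaluations of $f$.*

*Proof.* **Part I.** First let $\mathcal X$ be normalized. Choose $\pi_0$ that has all sets of the given chain as prefixes. These sets are stable at $\pi_0$. By maximality and Theorem 1, no other member is stable there. This determines $\mathcal M_{\mathcal X}(\pi_0)$.

Move from $\pi_0$ to $\pi$ by at most $\binom n2$ promotions. When $j$ is promoted over $i$, update the current canonical permutation $\sigma$ as follows.

(a) If $i$ precedes $j$ in $\sigma$, choose a current peak $S$ with $i\in S$ and $j\notin S$. Exchange $i,j$ exactly when $S-i+j\in\mathcal X$.

(b) If $j$ immediately precedes $i$, let $S$ be the prefix ending in $j$. Exchange $i,j$ exactly when $S\notin\mathcal X$.

(c) Otherwise, keep $\sigma$.

In (a), the peak exists because $i\succ j$ before the promotion. If an exchange occurs, then $S-i+j$ becomes a peak, so it is a member. Conversely, if it is a member, Lemma 3 makes it a new peak, so $\sigma$ must change.

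In (b), if no exchange occurs, then $S$ becomes a peak, so it is a member. If an exchange occurs, then $i,j$ lie in one block $J\setminus I$ after the promotion, with $I\subseteq S\subseteq J$ and $j\succ i$. Lemma 5 gives $S\notin\mathcal X$. Rule (c) is forced by Theorem 2.

The final peaks form the required chain, by Lemma 1(i). For general $\mathcal X$, the given chain extends to a maximal chain of $\mathcal X^+$. Run the procedure on $\mathcal X^+$ from $(\alpha,\pi_0,\omega)$ to $(\alpha,\pi,\omega)$. By Lemma 1(iii), the final peaks include $S+\alpha$ for every $S$ exposed in $\mathcal X$ at $\pi$.

**Part II.** By [10, Section 3], one can compute in polynomial time $\mathcal O(n^{2r-2})$ permutations with the following property. For one of them, $\mathcal Z(\pi)$ contains a vector all of whose maximizers over $\mathcal X$ solve (1). Apply (i) to each permutation and evaluate $f$ on the resulting chains. □

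Two remarks show that Theorem 3(i) cannot be substantially improved for deterministic linear optimization.

- *Quadratically many queries are needed.* Let $|B|=\lfloor n/2\rfloor$. The families $\{B\}$ and $\{B,B-a+c\}$ are co-monotone and share the maximal chain $\{B\}$. Maximizing $-\mathbf 1_B^\top x$ requires $\lfloor n^2/4\rfloor$ queries in the worst case.
- *The chain cannot be replaced by a feasible point.* The families $\{\emptyset,[n]\}$ and $\{\emptyset,S,[n]\}$ are co-monotone. Optimizing $v=(n-1,-1,\dots,-1)$ over them requires $2^{n-1}-1$ queries in the worst case.

### 4.2 Recognition

**Theorem 4.** *Deciding whether an explicitly listed set is co-monotone is (i) polynomially solvable for subsets of $\{0,1\}^n$, and (ii) coNP-complete for subsets of $\mathbb Z^n$.*

*Proof.* **Part I.** Call $P$ a *threshold* for a member $S$ if no other member arises from $S$ by adding only elements of $P$, or by removing only elements outside $P$. If $S$ is optimal for a vector without zero entries, the positive coordinates form a threshold. If some prefix of $\pi$ is a threshold, then $S$ has no improving split at $\pi$.

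For each incomparable pair $S,T\in\mathcal X$, pass to $\mathcal X[S\cap T,S\cup T]$ and denote its ground set by $N$. For all distinct $t,b\in N$, test whether both of the following hold:

(a) Each of $S,T$ has a threshold among $\emptyset$, $\{t\}$, $N-b$, $N$.

(b) At some permutation with first element $t$ and last element $b$, neither $S$ nor $T$ has an improving swap.

Condition (a) is checked by scanning the list. Condition (b) is a system of precedence constraints, so it is an acyclicity test. If a test succeeds, a minor violates the chain condition, and $\mathcal X$ is not co-monotone. Conversely, if $\mathcal X$ is not co-monotone, Lemma 2 applied to a smallest violating minor shows that some test succeeds.

**Part II.** Say that two points *conflict* if they order some pair of coordinates in strictly opposite ways. Points without conflicts are all sorted by any permutation that sorts their sum. Every vector of $\mathcal Z(\pi)$ is a limit of interior vectors with unique maximizers. Hence a finite set fails to be co-monotone exactly when two conflicting points are unique maximizers for vectors in a common $\operatorname{int}\mathcal Z(\pi)$. Given $\pi$ and the points, linear programming verifies this. So the problem is in coNP.

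For hardness we use Monotone SAT, in which each clause has only positive or only negative literals. This problem is NP-complete [8]. Take one coordinate for each of the $m$ variables and five further coordinates $a,b,s,o,z$. For a clause $C$, let $q_C=\sum_{k\in C}(e_k-e_o)$. Put

$$\mathcal Y_+=\{e_s,e_a\}\cup\{e_b-q_C: C\text{ positive}\},$$

$$\mathcal Y_-=\{-e_s,-e_b\}\cup\{-e_a+q_C: C\text{ negative}\}.$$

Let $\mathcal X=h+(\mathcal Y_+\cup\mathcal Y_-)$, where $h$ is integral, $h_s=h_z$, and every other pair of entries of $h$ differs by more than $2m+2$. The only conflicting pair is $h+e_s$, $h-e_s$.

Suppose that these points are the unique maximizers for $u$ and $v$ respectively, with $u,v\in\operatorname{int}\mathcal Z(\pi)$. Then $u_s>u_a$ and $v_b>v_s$, so $b\succ s\succ a$. A positive clause satisfies $u^\top q_C>u_b-u_s>0$, so it has a variable above $o$. A negative clause satisfies $v^\top q_C<v_a-v_s<0$, so it has a variable below $o$. Setting exactly the variables above $o$ to true satisfies the formula.

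Conversely, given a satisfying assignment, let $\pi$ list the true variables, then $b,s,a,o,z$, then the false variables. Choose $u\in\operatorname{int}\mathcal Z(\pi)$ very large on the true variables. Then $e_s$ is its unique maximizer over $\mathcal Y_+$. Choose $v\in\operatorname{int}\mathcal Z(\pi)$ very negative on the false variables. Then $-e_s$ is its unique maximizer over $\mathcal Y_-$.

The coordinates of the points in $\mathcal Y_\pm$ sum to $\pm1$. Adding a large constant to all entries of $u$, and subtracting one from all entries of $v$, therefore makes these the unique maximizers over $\mathcal Y_+\cup\mathcal Y_-$. Hence $\mathcal X$ is co-monotone exactly when the formula is unsatisfiable. □

## References

[1] Bernstein, D.I., Vaduthala, N.: Representability of flag matroids. arXiv:2504.00267 (2025)

[2] Borovik, A.V.: Matroid maps. Comm. Omsk University, no. 1, 12–13 (1997)

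[3] Borovik, A.V., Gelfand, I.M., White, N.: Coxeter Matroids. Birkhäuser (2003)

[4] Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach (1970)

[5] Edmonds, J.: Matroids and the greedy algorithm. Mathematical Programming 1, 127–136 (1971)

[6] Fujishige, S., Hirai, H.: Compression of M$^\natural$-convex functions: flag matroids and valuated permutohedra. arXiv:2005.12526 (2020)

[7] Gale, D.: Optimal assignments in an ordered set: an application of matroid theory. Journal of Combinatorial Theory 4, 176–180 (1968)

[8] Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)

[9] Gelfand, I.M., Serganova, V.V.: Combinatorial geometries and torus strata on homogeneous compact manifolds. Russian Mathematical Surveys 42, 133–168 (1987)

[10] Han, S., Li, L., Li, Y.: A geometric perspective on polynomially solvable convex maximization. arXiv:2604.27427 (2026)

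[11] Onn, S.: Convex matroid optimization. SIAM Journal on Discrete Mathematics 17(2), 249–253 (2003)

[12] Onn, S., Rothblum, U.G.: Convex combinatorial optimization. Discrete & Computational Geometry 32, 549–566 (2004)

[13] Postnikov, A., Reiner, V., Williams, L.: Faces of generalized permutohedra. Documenta Mathematica 13, 207–273 (2008)

[14] Vince, A.: The greedy algorithm and Coxeter matroids. Journal of Algebraic Combinatorics 11, 155–178 (2000)
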